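# On the Failure of Newton Iterations for Every Choice of Steplengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that no rule for choosing steplengths gives Newton's method the global convergence of a trust region method. For all $2\le m\le n$ we exhibit an open set of systems of $m$ polynomial equations in $n$ unknowns, one quadratic and the others of degree at most four, with the following properties. Every local minimizer of the residual norm is a solution, and all stationary points have norm less than 2. Yet from every starting point of norm at least 3, every iteration that moves along solutions of the linearized equations, with arbitrary real steplengths, retains nine tenths of its initial norm. Among square systems of prescribed degrees, failure of this kind from all distant points occurs on an open set if and only if two of the degrees are distinct even numbers. We also obtain stable failures for inexact Newton directions in the plane (nonnegative steplengths, forcing terms bounded by a constant less than one) and for quadratic systems in three unknowns (steplengths in $(0,1]$, an open set of starting points). Finally, we show that near an attracting fold of the map, all iterations with short forward steps follow the same curve.

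## 1 Introduction

A line search Newton method consists of a direction and a rule for the steplength. When the method fails it is natural to blame the rule, and many remedies, such as new merit functions or nonmonotone acceptance tests, change nothing else. This paper concerns the limits of all such remedies.

Let $F:\mathbb R^n\to\mathbb R^m$ be smooth, with $m\le n$. We call $\{x_k\}$ a *Newton sequence* if

$$x_{k+1}=x_k+s_k,\qquad F'(x_k)s_k=-\alpha_kF(x_k),\qquad \alpha_k\in\mathbb R. \tag{1.1}$$

When $F'(x_k)$ is square and nonsingular, $s_k$ is the Newton direction multiplied by the steplength $\alpha_k$. When $m<n$, the step may have any component in the null space of the Jacobian, as in sequential quadratic programming (SQP). The numbers $\alpha_k$ may be chosen with complete knowledge of $F$. The usual standard of success, met by trust region methods, is to approach a stationary point of

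$$\phi(x)=\tfrac12\|F(x)\|^2. \tag{1.2}$$

Powell [11] showed that exact line searches on $\phi$ can miss this standard. Mascarenhas [9] and Jarre and Toint [7] found related failures in minimization. These examples concern particular steplength rules. Two known examples are independent of the rule. In that of Wächter and Biegler [14], the steps of an interior method are cut short by bounds on the variables. Byrd, Marazzi and Nocedal [2, Example 4] need no active bounds, but their starting point must lie exactly on an invariant plane. This leaves open the possibility that, without bounds, suitable steplengths succeed except on negligible sets of problems or starting points. We show that they do not.

In section 2 we construct an open set of polynomial systems on which all real steplengths fail from all points outside a ball, and we determine the degrees for which this can happen in square systems. Section 3 treats inexact Newton directions with nonnegative steplengths, on a planar system with $\phi(x)=\frac12\|x\|^2$. In section 4 we show that the complex zeros of a quadratic system can trap all iterations with steplengths in $(0,1]$; this construction was suggested by the invariant line in [2]. Section 5 describes the motion of short steps near attracting folds, and section 6 gives the consequences for constrained optimization.

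Throughout we use a classical fact that underlies the methods of Branin [1] and Smale [12]: the Newton direction is tangent to the sets on which $F/\|F\|$ is constant. Our results come from the curvature of these sets, which can force straight steps to leave them always on the same side.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\xi_1,\dots,\xi_n$ for the components of $x$, and $e_1,\dots,e_n$ for the coordinate vectors. The space of real polynomial maps with $\deg F_i\le p_i$ is $\mathcal P(p_1,\dots,p_m)$, where all $p_i\ge1$. "Open" and "almost every" refer to the coefficients. The *leading form* $H_i$ is the part of $F_i$ of degree $p_i$.

## 2 Systems of Polynomial Equations

We begin with an elementary device for confining an iteration.

**Lemma 2.1** *Let $V$ be twice continuously differentiable, with positive semidefinite Hessian, on $\{\|x\|\ge r\}$, and let*

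$$U=\Big\{x:\ \|x\|>r,\ V(x)>\max_{\|y\|=r}V(y)\Big\}.$$

*If $x\in U$ and $\nabla V(x)^Ts\ge0$, then $x+s\in U$ and $V(x+s)\ge V(x)$.*

**Proof.** Until the segment from $x$ to $x+s$ first meets the sphere of radius $r$, the function $V$ is convex along it and has nonnegative initial slope. It therefore stays at or above $V(x)$, which exceeds all its values on the sphere. Hence the segment never meets the sphere. $\square$

The ratio $V=F_2/F_1$ is a natural candidate, because wherever $F_1\ne0$ every step (1.1) satisfies

$$\nabla V^Ts=\frac{F_1\nabla F_2^Ts-F_2\nabla F_1^Ts}{F_1^2}=0. \tag{2.1}$$

**Example 1** Let $2\le m\le n$, write $r=\|x\|$ and $A=r^2-1$, and define

$$F_1=A,\qquad F_2=\xi_1+A^2,\qquad F_i=\xi_{i-1}\quad(3\le i\le m). \tag{2.2}$$

The solutions are the unit vectors with $\xi_1=\dots=\xi_{m-1}=0$. The rows of $F'$ span the same space as $x,e_1,\dots,e_{m-1}$, so $F'$ has rank $m$ unless $\xi_m=\dots=\xi_n=0$.

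The ratio is $V=A+\xi_1/A$, and

$$\nabla^2V=2I-\frac{2(e_1x^T+xe_1^T+\xi_1I)}{A^2}+\frac{8\xi_1xx^T}{A^3}.$$

For $r\ge5/2$ we have $6r/A^2+8r^3/A^3<3/2$ and $r/A<1/2$. In this region, therefore,

$$\nabla^2V\succeq\tfrac12I,\qquad r^2-\tfrac32\le V\le r^2-\tfrac12. \tag{2.3}$$

The set $U$ of Lemma 2.1, for the radius $5/2$, thus contains all points of norm at least 3. By (2.1), every Newton sequence with $\|x_0\|\ge3$ satisfies

$$\|x_k\|^2\ge\|x_0\|^2-1\qquad\text{for all }k. \qquad\square$$

The next result shows that this behavior is stable, and that it is not caused by spurious minimizers of $\phi$.

**Theorem 2.2** *Let $2\le m\le n$. The system (2.2) has a neighborhood in $\mathcal P(2,4,\dots,4)$ in which every $F$ has the following properties.*

*(i) Solutions exist, and $F'$ has rank $m$ at each of them.*

*(ii) Every stationary point of $\phi$ has norm less than 2. If it is not a solution, then $\nabla^2\phi$ has a negative eigenvalue there.*

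*(iii) Every Newton sequence with $\|x_0\|\ge3$ satisfies $\|x_k\|\ge0.9\|x_0\|$ for all $k$. Along it, $\|F\|$ and $\|\nabla\phi\|$ are bounded away from zero.*

**Proof.** We first prove (ii) for (2.2) itself. With $\mu=2A(1+2F_2)$,

$$\nabla\phi=\mu x+F_2e_1+\sum_{i=2}^{m-1}\xi_ie_i .$$

For $r\ge2$ we have $F_2\ge A^2-r>0$, and hence, for some $c>0$,

$$x^T\nabla\phi\ge F_2\,(4Ar^2-r)\ge c\,r^8. \tag{2.4}$$

Now let $x$ be stationary. There are three cases.

If $\mu=0$, then $F_2=\dots=F_m=0$. This gives $2A=\mu=0$, so $x$ is a solution.

If $\mu<0$, the identity $\partial\phi/\partial\xi_n=\mu\xi_n$ gives $\xi_n=0$ and $\partial^2\phi/\partial\xi_n^2=\mu<0$.

If $\mu>0$, then $A\neq0$, $x=te_1$ and $F_2=-\mu t$, so that $A^2=-(1+\mu)t$. We deduce in turn that $t<0$, $F_2>0$, $A>0$, $|t|>1$ and $A>1$. But then $F_2=\mu|t|>4F_2$, which is impossible.

We next perturb the coefficients. Since $x^T\nabla\phi$ has degree at most 8, it remains at least $cr^8/2$ for $r\ge2$. All stationary points therefore have $r<2$, and $\phi$ attains its minimum.

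Consider systems converging to (2.2), and for each of them a point with $\nabla\phi=0$ and $\nabla^2\phi\succeq0$. Any limit of these points has the same two properties for (2.2), so it is a solution at which the Jacobian has rank $m$. For all systems close enough to (2.2), the Jacobian therefore has rank $m$ at every such point, and $F'^TF=0$ forces $F=0$. This proves (ii). It also proves (i), because global minimizers of $\phi$ are such points.

Finally, changing the coefficients by a small amount $\delta$ changes the $j$th derivatives of $V$ by $O(\delta r^{2-j})$, uniformly on $r\ge5/2$, for $j=0,1,2$. For small $\delta$, (2.3) gives

$$\nabla^2V\succeq0,\qquad 0.99r^2-\tfrac32\le V\le1.01r^2-\tfrac12 .$$

If $\|x_0\|\ge3$, Lemma 2.1 and (2.1) yield $1.01\|x_k\|^2\ge0.99\|x_0\|^2-1$, and so $\|x_k\|\ge0.9\|x_0\|$. The last assertion follows from the lower bound on $x^T\nabla\phi$. $\square$

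On a twice continuously differentiable function with compact level sets, the trust region Newton method has a limit point with zero gradient and positive semidefinite Hessian [10]. Applied to $\phi$, it therefore drives the residual of these systems to zero from every starting point.

### 2.1 The Role of the Degrees

We now ask which polynomial systems behave like Example 1.

**Definition 2.3** *A system $F$ is* shielded *if there are $R,\theta>0$ such that every Newton sequence with $\|x_0\|\ge R$ satisfies $\|x_k\|\ge\theta\|x_0\|$ for all $k$.*

**Theorem 2.4** *Let $m=n\ge2$. The shielded systems have nonempty interior in $\mathcal P(p_1,\dots,p_n)$ if and only if two of the degrees are distinct even numbers. More precisely:*

*(i) Let $p_1<p_2$ be even, and suppose that*

$$H_1>0,\qquad H_2>0,\qquad \nabla^2(H_2/H_1)\succ0\qquad\text{for all }x\ne0. \tag{2.5}$$

*Then $F$ is shielded, whatever its lower order terms and its remaining equations. There is a nonempty open set of systems that satisfy (2.5) and have a nonsingular solution.*

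*(ii) If the degrees do not include two distinct even numbers, then almost every $F$ is not shielded. If in addition some degree exceeds one, then for almost every $F$, every nonempty open set can be reached in one step, with positive steplength, from nonsingular points of arbitrarily large norm.*

*(iii) If $n=2$ and $p_1<p_2$ are even, then outside a null set of systems, $F$ is shielded only if (2.5) holds after possible changes of sign of $F_1$ and $F_2$.*

**Proof.** *Part (i).* Let $\ell=p_2-p_1$, $V=F_2/F_1$ and $V_\infty=H_2/H_1$. As $t\to\infty$,

$$V_t(x):=t^{-\ell}V(tx)\to V_\infty(x), \tag{2.6}$$

together with two derivatives, uniformly on compact sets that exclude the origin. Hence, outside some ball, $F_1>0$, $\nabla^2V\succ0$ and $a\|x\|^\ell\le V\le b\|x\|^\ell$ with $a,b>0$. Lemma 2.1 and (2.1) show that $F$ is shielded, with $\theta=(a/b)^{1/\ell}$.

Condition (2.5) is open, because it need only be checked on the unit sphere. It holds for

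$$F_1=\|x\|^{p_1}-1,\qquad F_2=\xi_1+\|x\|^\ell F_1,\qquad F_i=\xi_{i-1}\quad(i\ge3).$$

This system has the nonsingular solution $e_n$, which persists under perturbation.

*Part (ii).* If all degrees equal one, a unit step solves almost every system from every point, so almost none is shielded. Otherwise let $p$ be the even degree if there is one, and the largest degree if there is not. Put $p_i'=p-1$ when $p_i=p$, and $p_i'=p_i$ otherwise. In both cases $\prod p_i$ and $\prod p_i'$ have opposite parity.

We use the following standard fact. If the leading forms of $G\in\mathcal P(q_1,\dots,q_n)$ have no common nonzero real zero, then the Brouwer degree of $G$ on large balls has the parity of $\prod q_i$. Indeed, all nearby systems have their real zeros in a fixed ball. A generic one has $\prod q_i$ simple complex zeros, and the nonreal ones come in pairs.

Consider

$$G_\alpha(x)=F'(x)x-\alpha F(x).$$

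A zero of $G_\alpha$ is a point from which the steplength $\alpha$ leads to the origin. By Euler's identity, the leading forms of $G_\alpha$ are $(p_i-\alpha)H_i$. For $\alpha=p$ the map belongs to $\mathcal P(p_1',\dots,p_n')$, and when $p_i=p$ its new leading form is minus the part of $F_i$ of degree $p-1$. For almost every $F$, neither $H_1,\dots,H_n$ nor the new leading forms have a common nonzero real zero.

Let $B$ be any open ball containing the zeros of $G_p$. For $\alpha\ne p$ close to $p$, the degree of $G_\alpha$ on $B$ equals that of $G_p$, so it has the parity of $\prod p_i'$. On sufficiently large balls its degree has the parity of $\prod p_i$. Thus $G_\alpha$ has a zero outside $B$.

We check that $F'$ can be taken nonsingular at this zero. Fix $\alpha\neq0$ and all coefficients except $F(0)$, with $\det F'\not\equiv0$. The equation $G_\alpha(x)=0$ expresses $F(0)$ as a polynomial function of $x$. The image of the null set $\{\det F'=0\}$ under this function is null. So for almost every $F$ and all rational $\alpha\ne0$, the Jacobian is nonsingular at every zero of $G_\alpha$.

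Translation of the variables preserves null sets of systems. We may therefore replace the origin by all points of a countable dense set simultaneously.

*Part (iii).* We may assume that the real zeros of $H_1H_2$ on the unit circle are simple. Suppose there is one. The polynomial $\det[F(x),F'(x)x]$ has leading form $\ell H_1H_2$, so it changes sign on every large circle. At its zeros on such a circle $F\neq0$, and $s=-x$ satisfies (1.1). Hence $F$ is not shielded.

We may thus assume $H_1,H_2>0$ away from the origin. For fixed $H_1$, the forms $H_2$ for which $H_2/H_1$ is convex make up a convex set. Those for which the Hessian is somewhere singular lie on its boundary, as one sees by subtracting $\varepsilon\|x\|^\ell H_1$. They form a null set. It remains to treat the case in which $V_\infty$ is not convex.

The set $\{V_\infty\le1\}$ is then not convex, since otherwise $V_\infty$ would be a power of a norm. Some tangent line of the closed curve $\Gamma=\{V_\infty=1\}$ therefore contains a nonzero point with $V_\infty<\beta$, for some $\beta<1$.

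Let $J$ be rotation by a right angle. From any point of $\Gamma$, finitely many Euler steps $h_jJ\nabla V_\infty$ lead arbitrarily close to the point of tangency, and one more step of this form gives $V_\infty<\beta$. By (2.6), the same numbers $h_j$ work from nearby points with $V_t$ in place of $V_\infty$, once $t$ is large. Compactness of $\Gamma$ makes the threshold on $t$ uniform.

Steps orthogonal to $\nabla V$ satisfy (1.1). Consequently, from every sufficiently distant point, a finite Newton sequence reduces $V$ by the factor $\beta$. Repeating this reaches a fixed ball, so $F$ is not shielded. $\square$

The proof that (2.5) implies shielding uses only two equations, so it applies equally when $m<n$.

## 3 Inexact Newton Methods

Large systems are usually solved with directions that satisfy only

$$\|F(x_k)+F'(x_k)d_k\|\le\eta\|F(x_k)\| \tag{3.1}$$

for some $\eta<1$; see [5]. One might hope that this freedom removes the obstruction, or that the obstruction disappears when $\phi$ has no saddle points. The following system rules out both possibilities.

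**Example 2** Identify $\mathbb R^2$ with $\mathbb C$, fix $\kappa>1$, and let

$$F(x)=x\,e^{iq(x)},\qquad q(x)=\xi_1^2+\kappa\xi_2^2 .$$

This map is real analytic, $F'(0)=I$, and $\phi(x)=\frac12\|x\|^2$. One steepest descent step on $\phi$ with unit steplength solves the system from any point. $\square$

**Theorem 3.1** *Given $\kappa>1$ and $0\le\eta<1$, there are $\delta,R>0$ with the following property. Let $F(x)=x\,e^{iq(x)+h(x)}$, where $h$ is any complex-valued $C^2$ function with*

$$|h|+\|x\|\,\|h'\|+\|x\|^2\|h''\|\le\delta .$$

*If $\|x_0\|\ge R$ and $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\ge0$ and $d_k$ satisfies (3.1), then $\|x_k\|\ge\|x_0\|/\kappa$ for all $k$.*

**Proof.** Use polar coordinates $(r,\vartheta)$, and let a dot denote the derivative along a direction satisfying (3.1). Put $a=\dot r/r$ and $b=\dot\vartheta$, so that $|\dot h|\le\delta(|a|+|b|)$. Locally $\log F=L+i\Theta$, where

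$$L=\log r+\operatorname{Re}h,\qquad \Theta=q+\vartheta+\operatorname{Im}h .$$

Condition (3.1) reads $|1+\dot L+i\dot\Theta|\le\eta$, whence

$$-2\le\dot L\le-(1-\eta),\qquad|\dot\Theta|\le1. \tag{3.2}$$

The angle $\Theta$ is multivalued, and we will correct it where $|\sin2\vartheta|\ge\frac12$. We first bound $b$ in that region. Since $\dot q=2qa+(\kappa-1)r^2b\sin2\vartheta$, (3.2) gives, for $\delta\le\frac12$,

$$|a|\le4+2\delta|b|,\qquad \tfrac12(\kappa-1)|b|\le2\kappa|a|+r^{-2}(1+|a|+2|b|).$$

For small $\delta$ and large $r$, these inequalities imply $|b|\le C_1$, with $C_1$ depending only on $\kappa$.

Choose a smooth $2\pi$-periodic function $\chi$ with $\chi'=1$ wherever $|\sin2\vartheta|\le\frac12$. Define the single-valued function

$$V=q+\chi(\vartheta)+\operatorname{Im}h-C_2L,\qquad C_2=\frac{1+C_1\max|\chi'-1|}{1-\eta}.$$

For large $r$ and all $\vartheta$,

$$\dot V=\dot\Theta+(\chi'-1)b-C_2\dot L\ge0 .$$

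Moreover $\nabla^2V=\nabla^2q+O(r^{-2})$, and for $r\ge1$,

$$r^2-C_2\log r-C_3\le V\le\kappa r^2+C_3 .$$

These estimates are uniform in $h$. Lemma 2.1 therefore applies when $\|x_0\|$ is large, and gives

$$\kappa\|x_k\|^2\ge\|x_0\|^2-C_2\log\|x_0\|-2C_3 .$$

For $R$ large enough, the right side is at least $\|x_0\|^2/\kappa$. $\square$

We may take $\kappa$ close to one. Replacing $F(x)$ by $F(Mx)/M$ in Example 2 leaves $\phi$ unchanged and divides $R$ by $M$. So, for given $\eta$, there is a system with $\|F(x)\|=\|x\|$ on which these iterations cannot reduce the error by even one percent from any point outside a prescribed small disk.

## 4 Quadratic Systems

By Theorem 2.4, almost no square quadratic system is shielded. Such systems can nevertheless trap all damped Newton iterations from an open set.

Let $F:\mathbb R^n\to\mathbb R^n$ be quadratic, with a nonreal zero $z+iv$. Each component of $F(z+yv)$ is a real quadratic in $y$ that vanishes at $\pm i$, so

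$$F(z+yv)=(1+y^2)F(z).$$

At nonsingular points of this real line, the Newton direction is parallel to the line. The invariant line in [2, Example 2] arises in this way from the zeros $(1,\pm i)$. For unit steps in two unknowns, the invariance of lines through two zeros appears in Hubbard and Papadopol [6], and De Leo [4] studies the real lines through conjugate zeros as possible attractors. We seek a condition under which a whole neighborhood of the line is invariant for all steplengths in $(0,1]$.

Note that $F'(z)v=0$. As in [2], assume that

$$\operatorname{rank}F'(z)=n-1,\qquad F(z)\notin\operatorname{range}F'(z). \tag{4.1}$$

Fix a complement of $v$, identified with $\mathbb R^{n-1}$. Write $x=z+yv+w$ and $F(x)=fF(z)+F'(z)g$, where $f$ is a scalar and $w,g$ lie in the complement. Then

$$f(y,0)=1+y^2,\qquad g(y,w)=(I+yC)w+Q(w),$$

for a matrix $C$ and a homogeneous quadratic map $Q$. Our condition is that, whenever $\tau^2+y^2=1$, the matrix $\tau I+yC$ is nonsingular and

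$$(1+\tau^2)\|M\|^2<1+3y^2,\qquad M=(\tau I+yC)^{-1}(yI-\tau C). \tag{4.2}$$

**Theorem 4.1** *Assume (4.1) and (4.2). For every $\varepsilon>0$ there is an open set $U$, containing the line $w=0$ and contained in $\{\|w\|<\varepsilon\sqrt{1+y^2}\}$, that no Newton sequence with $0<\alpha_k\le1$ can leave.*

**Proof.** Relation (1.1) is unaffected by the changes of variables and equations just made, so we take $x=(y,w)$ and $F=(f,g)$. Let $\hat F=(\hat f,\hat g)$ be the homogeneous quadratic map of $X=(\tau,y,w)$ with $\hat F(1,x)=F(x)$. Define

$$\nu(X)=\frac{\|w\|}{\sqrt{\tau^2+y^2}},\qquad \rho(X)=\frac{\|\hat g(X)\|}{\hat f(X)+\tau^2}.$$

Both functions are invariant under scaling of $X$. Normalize $X$ by $\tau^2+y^2=1$; the estimates that follow are uniform on this circle. We have

$$\hat f(X)=1+O(\|w\|),\qquad \hat g(X)=(\tau I+yC)w+Q(w).$$

Hence there are $c>0$ and $\varepsilon_0\in(0,\varepsilon]$ such that $\hat f>0$ and $\nu/c\le\rho\le c\nu$ whenever $\nu\le\varepsilon_0$.

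At $w=0$, the matrix $\hat F'(X)$ has rank $n$ and null vector $(-y,\tau,0)$. For small $w$ its null space is therefore spanned by a vector

$$Y=(Y_0,Y_1,\omega)=(-y,\tau,0)+O(\|w\|).$$

The equation $\hat g'(X)Y=0$ gives $\omega=Mw+O(\|w\|^2)$. Since functions of $C$ commute,

$$\hat g(Y)=-M^2\hat g(X)+O(\|w\|^2),\qquad \hat f(Y)=1+O(\|w\|).$$

After decreasing $\varepsilon_0$, we obtain from the strict inequality (4.2) that

$$\|\hat g(Y)\|\le\rho(X)\big(\hat f(Y)+3Y_0^2\big). \tag{4.3}$$

The first two components of $X$ and of $Y$ form a nearly orthonormal pair. So there is also a constant $c'$ such that $\nu\le c'\nu(X)$ at every nonzero point of the span of $X$ and $Y$.

Let $U$ consist of the points $x$ for which $\nu(1,x)<\varepsilon_0$ and $\rho(1,x)<\varepsilon_0/(cc')$. Take $x\in U$, a solution $d$ of $F'(x)d=-F(x)$, and $x^+=x+\alpha d$ with $0<\alpha\le1$. Let $X$ be the normalization of $(1,x)$, and put $\tilde x=x+2d$.

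By Euler's identity, $(1,\tilde x)$ is a null vector of $\hat F'(1,x)$. It therefore equals $Y/Y_0$. Thus $(1,x^+)$ lies in the span of $X$ and $Y$, which gives $\nu(1,x^+)<\varepsilon_0$. In addition, the cross term vanishes in the expansion

$$F(x^+)=(1-\tfrac\alpha2)^2F(x)+(\tfrac\alpha2)^2F(\tilde x).$$

With $\rho=\rho(X)$ we have $\|g(x)\|=\rho\,(f(x)+1)$, while (4.3) gives $\|g(\tilde x)\|\le\rho\,(f(\tilde x)+3)$. Consequently

$$\|g(x^+)\|\le\rho\,\big(f(x^+)+1-\alpha+\alpha^2\big)\le\rho\,\big(f(x^+)+1\big).$$

So $\rho$ does not increase, and $x^+\in U$. $\square$

**Example 3** For $\sigma>0$ consider

$$F(y,w_1,w_2)=\begin{pmatrix}1+y^2-w_1\\ \sigma\,(w_1-\frac23yw_2-w_1w_2)\\ w_2+\frac23yw_1\end{pmatrix}. \tag{4.4}$$

It vanishes at $(\pm i,0,0)$, and (4.1) holds at $z=0$. Here $g=(F_2/\sigma,F_3)$, and $C$ is $\frac23$ times a rotation by a right angle. Condition (4.2) becomes

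$$(2\tau^2+y^2)(y^2+\tfrac49\tau^2)<(\tau^2+4y^2)(\tau^2+\tfrac49y^2),$$

which holds coefficient by coefficient. $\square$

**Theorem 4.2** *For small $\sigma$, the system (4.4) has a neighborhood in $\mathcal P(2,2,2)$ in which every $F$ admits an open set $U$ with the following properties.*

*(i) No Newton sequence with $0<\alpha_k\le1$ can leave $U$, and $\|F\|\ge\frac12$ and $\|\nabla\phi\|\ge\frac12$ on $U$.*

*(ii) The set $U$ contains a point $z$ with $\|F(z)\|<2$. The component of $\{\|F\|\le2\}$ containing $z$ is compact and contains a solution, and all stationary points of $\phi$ in it are solutions.*

**Proof.** The complex zero $(i,0,0)$ is nonsingular, because $I+iC$ has eigenvalues $1\pm\frac23$. Hence $z$, $v$ and $C$ vary continuously with the coefficients, and (4.1) and (4.2) persist.

On the line $w=0$, the system (4.4) has $\|F\|=1+y^2$ and $\|\nabla\phi\|\ge(1+y^2)^{3/2}$. Since $F$ is quadratic and $\nabla\phi$ is cubic, half of these bounds hold on a fixed set $\{\|w\|\le\varepsilon\sqrt{1+y^2}\}$ for all nearby systems. Theorem 4.1 provides an invariant set inside this one, which proves (i).

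For (ii), begin with (4.4). The functions $y$, $a=F_1$ and $b=F_3$ form a global polynomial coordinate system. In these coordinates $F_2=\sigma H(y,a,b)$, where $H$ has degree five in $y$ and leading coefficient $\frac23$. Hence $S=\{\|F\|\le3\}$ is compact. A calculation gives

$$9H_y(y,0,0)=(6+26y+29y^2)+y^2(7+16y+30y^2)>0,$$

so there is exactly one solution, and it is nonsingular.

The set $Z=\{|a|\le3,\ |b|\le3,\ H_y=0\}$ is compact, independent of $\sigma$, and disjoint from $\{a=b=0\}$. A stationary point satisfies

$$HH_y=0,\qquad(a,b)=-\sigma^2H\,(H_a,H_b).$$

For small $\sigma$ the second equation fails throughout $Z$. Every stationary point in $S$ then has $H=0$ and is the solution.

For a nearby system, the stationary points in $S$ are close to this solution. The Jacobian is nonsingular at them, so they too are solutions. Also $\|F\|>2$ on the boundary of $S$, while $z$ is near the origin and $\|F(z)\|$ is near one. The component in (ii) therefore lies in $S$, and the minimizer of $\phi$ on it is a solution. $\square$

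From all points near $z$, then, the steepest descent flow of $\phi$ leads to a solution, whereas no damped Newton iteration does.

## 5 Short Steps Near the Singular Set

We now explain, for general infinitely differentiable $F:\mathbb R^n\to\mathbb R^n$, why steplengths have so little influence near the singular points at which iterations stall. Convergence to such points is studied in [2] and [8]. Our interest is in iterations that keep moving.

**Definition 5.1** *A point $z$ is an* attracting fold *if $F'(z)$ has rank $n-1$ and its unit left and right null vectors $u$ and $v$ satisfy*

$$\big(u^TF(z)\big)\big(u^TF''(z)[v,v]\big)>0 .$$

Let $\Delta=\det F'$ and $N=\operatorname{adj}(F')F$, so that $F'N=\Delta F$. At an attracting fold, $\operatorname{adj}F'=\beta vu^T$ with $\beta\ne0$. Therefore

$$N=\beta(u^TF)v,\qquad \nabla\Delta^TN=\beta^2(u^TF)(u^TF''[v,v])>0. \tag{5.1}$$

The attracting folds thus form a smooth hypersurface $\Sigma$ transversal to $v$. There is a unique vector field $W$ tangent to $\Sigma$ such that

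$$F'W=\frac12\Big(F''[v,v]-\frac{u^TF''[v,v]}{u^TF}\,F\Big). \tag{5.2}$$

No merit function enters this definition.

**Theorem 5.2** *Consider Newton sequences with $\alpha_k>0$ and $\|s_k\|\le\delta$, and put $t_k=\sum_{j<k}\|s_j\|^2$.*

*(i) Let $\gamma:[0,T]\to\Sigma$ solve $\gamma'=W(\gamma)$. There is a constant $K$ such that, for all small $\delta$, the condition $\|x_0-\gamma(0)\|\le\delta$ implies*

$$\|x_k-\gamma(t_k)\|\le K\delta\qquad\text{whenever }t_k\le T.$$

*(ii) Let $W(z)=0$, and let all eigenvalues of the linearization of $W$ at $z$ have negative real part. There is a constant $K$ such that, for all small $\delta$, the condition $\|x_0-z\|\le\delta$ implies $\|x_k-z\|\le K\delta$ for all $k$. If also $s_k\to0$ and $t_k\to\infty$, then $x_k\to z$.*

**Proof.** We work in a small neighborhood of $\gamma([0,T])$ or of $z$. The estimates below show by induction that the iterates stay in it when $\delta$ is small. The constant $K$ may increase from line to line.

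Let $e=N/\|N\|$, and let $\pi(x)$ be the point at which the integral curve of $e$ through $x$ meets $\Sigma$. By (5.1), $\pi$ is smooth, $\pi'e=0$, and $\|x-\pi(x)\|=O(|\Delta(x)|)$.

Since $F'e$ is parallel to $F$, the vectors $F(\pi(x))$ and $F(x)$ are parallel. For $\zeta\in\Sigma$ we have

$$\pi(\zeta+tv)=\zeta+t^2\omega+O(t^3),$$

where $\omega=\frac12\pi''(\zeta)[v,v]$ is tangent to $\Sigma$. Comparing the terms of order $t^2$ in $F(\pi(\zeta+tv))$ and $F(\zeta+tv)$ shows that $F'\omega-\frac12F''[v,v]$ is a multiple of $F$. Multiplication by $u^T$ identifies the multiple, and so $\omega=W(\zeta)$.

Equation (1.1) with $\alpha_k>0$ has no solution on $\Sigma$. Off $\Sigma$ it gives $s_k=-\operatorname{sign}(\Delta_k)\|s_k\|\,e(x_k)$, where $\Delta_k=\Delta(x_k)$. Each step thus heads toward $\Sigma$, and by (5.1) there are $c_1,c_2>0$ with

$$|\Delta_{k+1}|\le\max\{|\Delta_k|-c_1\|s_k\|,\ c_2\|s_k\|\}. \tag{5.3}$$

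It follows that $\varepsilon_k:=|\Delta_k|+\|s_k\|$ is $O(\delta)$, uniformly in $k$. With $z_k=\pi(x_k)$ and $h_k=\|s_k\|^2$, Taylor's theorem and $\pi'e=0$ give

$$z_{k+1}=z_k+h_k\big(W(z_k)+O(\varepsilon_k)\big). \tag{5.4}$$

This is a perturbed Euler scheme. In case (i), the errors $E_k=\|z_k-\gamma(t_k)\|$ satisfy

$$E_{k+1}\le(1+Kh_k)E_k+Kh_k\delta,$$

and Gronwall's inequality gives the result.

In case (ii), choose coordinates on $\Sigma$ centered at $z$. Lyapunov's equation provides a norm $|\cdot|$ and a constant $\mu>0$ with $|\zeta+hW(\zeta)|\le(1-\mu h)|\zeta|$ for small $\zeta$ and small $h\ge0$. Then (5.4) yields

$$|z_{k+1}|\le(1-\mu h_k)|z_k|+Kh_k\varepsilon_k, \tag{5.5}$$

so $|z_k|=O(\delta)$ for all $k$.

If $s_k\to0$ and $t_k\to\infty$, then $\sum\|s_k\|=\infty$. The second term in (5.3) must then be the larger one infinitely often, which implies $\Delta_k\to0$. Hence $\varepsilon_k\to0$, and (5.5) gives $x_k\to z$. $\square$

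A rule that takes short forward steps can therefore control the speed along $\Sigma$, but not the path. This separates failures that such steps can cure from those they cannot.

In Powell's problem [11], $F=(\xi_1,\ 10\xi_1/(\xi_1+0.1)+2\xi_2^2)$, and the half-line $\xi_1>0$, $\xi_2=0$ consists of attracting folds. Formula (5.2) gives

$$W=-\frac{(\xi_1+0.1)^2}{5\xi_1}\,e_1 .$$

This field points toward the solution. Sufficiently short steps with $t_k\to\infty$, chosen to avoid landing on the half-line, carry the iterates from near Powell's limit point into any prescribed neighborhood of the solution.

**Example 3-Revisited** The origin is an attracting fold. At nearby points of $\Sigma$ we have $y=O(\|w\|)$ and $v=(1,-Cw)+O(\|w\|^2)$. The $g$-components of (5.2) show that the $w$-component of $W$ is

$$-(I+C^2)w+O(\|w\|^2)=-\tfrac59w+O(\|w\|^2).$$

Theorem 5.2(ii) applies, although $\nabla\phi(0)\ne0$. Here short steps with $s_k\to0$ and $t_k\to\infty$ produce convergence to a non-stationary point. $\square$

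## 6 Constrained Optimization

Consider minimizing any objective function subject to $F(x)=0$, with $F$ as in Theorem 2.2. The feasible set is a nonempty manifold on which the constraint gradients are independent.

Line search SQP and interior methods take steps of the form (1.1) whenever their directions satisfy the linearized equality constraints. So do the trust region methods that relax those constraints by a scalar factor [3, 13]. By Theorem 2.2, if $\|x_0\|\ge3$, no sequence of such steps approaches feasibility or a stationary point of $\phi$. This holds for every Hessian approximation, multiplier estimate and acceptance test.

Inequalities do not remove the difficulty for SQP methods.

**Corollary 6.1** *Let $F_1,F_2$ have even degrees $p_1<p_2$ and satisfy (2.5). Suppose that $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\ge0$ and $d_k$ satisfies the linearizations at $x_k$ of the constraints $F_1\le0$ and $F_2\ge0$. There are $R,\theta>0$, depending only on $F_1$ and $F_2$, such that $\|x_0\|\ge R$ implies $\|x_k\|\ge\theta\|x_0\|$ for all $k$.*

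**Proof.** Outside some ball $F_1$ and $F_2$ are positive. There the inequalities $\nabla F_1^Td\le-F_1$ and $\nabla F_2^Td\ge-F_2$ imply $\nabla(F_2/F_1)^Td\ge0$. Lemma 2.1 now applies as in the proof of Theorem 2.4(i). $\square$

**Example 4** For $n\ge2$, impose the constraints

$$\|x\|^2-1\le0,\qquad(\|x\|^2-1)^2+\xi_1+2\ge0 .$$

The second holds strictly at every point of $\mathbb R^n$, so the feasible set is the unit ball. Off the $\xi_1$-axis the two gradients are independent, and the linearized constraints are consistent. Nevertheless, from all sufficiently distant points, the redundant constraint keeps every iteration of Corollary 6.1 away from the ball. $\square$

## 7 Final Remarks

The failure of line search Newton methods can lie in the direction alone. It requires no bounds, no exceptional starting point and no spurious local minimizer, and it survives perturbation of the data. A general guarantee of convergence to stationary points must therefore allow steps that violate (1.1). Levenberg-Marquardt steps, elastic subproblems and restoration phases do so, and our negative results do not apply to them. We have not analyzed second order corrections.

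Theorem 2.4 classifies failure from all distant starting points. We have not classified failure from smaller open sets. In particular, Theorem 4.2 assumes steplengths in $(0,1]$, and we do not know whether an open set of square quadratic systems with real solutions can defeat unrestricted steplengths from an open set of starting points.
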